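# A DENSITY LAW FOR THE SLOW ITERATIONS OF PROXIMAL PEACEMAN-RACHFORD SPLITTING, AND THE EXACT CRITICAL EXPONENT FOR FOUR OR MORE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Peaceman-Rachford splitting method (PRSM) and its relatives reach a residual of $o(1/\sqrt k)$ in $k$ steps. We show that, on a fixed convex program, the number $l$ of linear equality constraints limits how often this rate can be approached, whatever the number of variables. We treat the inertial PRSM with square quadratic proximal (SQP) regularization. We assume that a saddle point exists, and that the inertia is below an explicit bound and keeps the extrapolated points positive. For $1/2<p<3/4$, the indices $k$ at which the normalized best residual exceeds $k^{-p}$ have upper density at most $\min\{1,l\kappa\}$ on the $\log\log k$ scale, where $\kappa\in(0,1/3)$ solves $2p\,\kappa^\kappa(1-\kappa)^{1-\kappa}=(2-2p)^\kappa$. This bound is best possible if $l\ge4$ or $p\le0.7429$. For $l\ge4$, the infimum of the exponents $p$ for which the residual can stay above a positive multiple of $k^{-p}$ for all $k$ is the root in $(1/2,3/4)$ of $(2p)^l(l-1)^{l-1}=l^l(2-2p)$. For averaged operators on $\mathbb R^n$ with a fixed point, the density bound holds with $l=\lfloor n/2\rfloor$, and the sharpness statements carry over to odd $n\geq3$.

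**Keywords.** Peaceman-Rachford splitting method; Square quadratic proximal method; Alternating direction method; Convergence rate; Lower bounds.

## 1. Introduction

This paper concerns the separable convex program
$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathbb R^{n_1}_+,\ y\in\mathbb R^{n_2}_+\},\tag{1.1}$$
where $\theta_1,\theta_2$ are real-valued closed convex functions on the two orthants, $A\in\mathbb R^{l\times n_1}$, $B\in\mathbb R^{l\times n_2}$ and $b\in\mathbb R^l$. For $\beta>0$, its augmented Lagrangian is
$$L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^\top(Ax+By-b)+\tfrac\beta2|Ax+By-b|^2 .$$

The alternating direction method of multipliers (ADMM) minimizes $L_\beta$ in $x$ and in $y$ and then updates $\lambda$. The strictly contractive PRSM of He *et al.* [1] updates $\lambda$ after each minimization. Li and Yuan [2] combined it with an interior proximal term of the kind introduced by Auslender, Teboulle and Ben-Tiba [3]. The inertial step of Alvarez and Attouch [4] was added to the ADMM in [5] and to the PRSM in [6]. Bnouhachem and Qin [7] used inertia together with the SQP interior term and stated an $o(1/\sqrt k)$ bound for the best of the first $k$ residuals.

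The exponent $1/2$ is common to this family of methods; see [8, 9]. Two kinds of examples show that it is optimal. Gu and Yang [10] attained the worst-case bound of the proximal point method by a rotation of the plane, whose angle depends on the number of iterations. For a fixed problem, optimality goes back to Brézis and Lions [11]. Davis and Yin [9, Theorem 8] obtained, for every $p>1/2$, a Douglas-Rachford sequence whose residual stays above a multiple of $k^{-p}$ for all $k$. Their example is infinite-dimensional and, as a linearly constrained program, has infinitely many constraints. They also proved the rate $o(1/k)$ in dimension one. These results leave open how slowly a splitting method can converge on one fixed problem with $l$ constraints.

We study this question for the method of [7]. Let $\mathcal R_k$ be the smallest of its first $k$ residuals, and let $R$ be the distance from the initial point to the set of saddle points. Both are defined in Section 3. Put
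$$\mathcal S_p=\{k\ge2:\mathcal R_k>Rk^{-p}\},\qquad \overline{\rm dens}\,\mathcal S=\limsup_{K\to\infty}\frac1{\log\log K}\sum_{k\in\mathcal S,\ k\le K}\frac1{k\log k}.\tag{1.2}$$
Suppose that a saddle point exists and that the inertia is small and preserves positivity (Assumptions A and B below). Our main result, Theorem 4.3, is
$$\overline{\rm dens}\,\mathcal S_p\le\min\{1,l\kappa(p)\},\qquad \tfrac12<p<\tfrac34,\tag{1.3}$$
where $\kappa$ is the explicit function of Subsection 2.3. It follows from a finite estimate whose constants do not depend on $n_1,n_2$ or on the data. Theorem 5.4 shows that (1.3) is best possible if $l\ge4$ or $p\le0.7429$.

For $l\ge4$, the equation $l\kappa(p)=1$ has an algebraic root $p_l$, with the following approximate values.

| $l$ | 4 | 5 | 10 | 100 |
|---|---|---|---|---|
| $p_l$ | 0.7429 | 0.7294 | 0.6649 | 0.5285 |

This root is the exact critical exponent. If $p<p_l$, then $\liminf k^p\mathcal R_k=0$ on every problem with $l$ constraints. If $p_l<p<3/4$, then on some such problem the residual has the exact order $k^{-p}$ for all $k$. Theorems 4.5 and 5.5 give the corresponding results for averaged operators, with sharpness in odd dimensions.

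The proof rests on the following picture. A slow trajectory must oscillate, and an oscillation of period $m$ is damped after about $m^2$ steps. Convexity forces each oscillation to occupy one direction of the multiplier space, and later oscillations can reuse that direction only with a much smaller amplitude. Counting the occupied directions gives (1.3). Poon and Liang [12] described spiralling ADMM trajectories under partial smoothness; we make no smoothness assumption.

## 2. Preliminaries

The Euclidean norm is denoted by $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We fix $\alpha,\gamma,\mu\in(0,1)$ and $\beta,r,s>0$, and set
$$\tau=\alpha+\gamma,\qquad r'=\tfrac{1+\mu}2r,\qquad s'=\tfrac{1+\mu}2s,\qquad \sigma=\min\Big\{\frac{1-\mu}{1+\mu},\frac{1-\gamma}3\Big\}.$$
We also fix a smooth even function $\varphi\ge0$, supported in $[-1,1]$, with integral one.

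### 2.1. The SQP term

For positive vectors $x,\bar x$, let
$$d_\phi(x,\bar x)=\sum_j\Big[\tfrac14(x_j-\bar x_j)^2+\mu\bar x_j\big(\sqrt{x_j}-\sqrt{\bar x_j}\big)^2\Big],\qquad \Psi(\bar x,x)=\nabla_xd_\phi(x,\bar x).$$
The function $d_\phi(\cdot,\bar x)$ is strongly convex with modulus $1/2$, and its inward slope at the boundary is $-\infty$. Hence the subproblems below have unique solutions, and these are positive. The next lemma is a form of [7, Lemma 2.2].

**Lemma 2.1.** *One has $\Psi(\bar x,x)=\frac{1+\mu}2(x-\bar x)-\mu\Theta$, where $0\le x_j\Theta_j\le\frac12(x_j-\bar x_j)^2$ for all $j$.*

*Proof.* With $t=x_j/\bar x_j$, we have $\Theta_j=\bar x_j(t^{-1/2}-1+\frac{t-1}2)$. This is nonnegative because $t^{-1/2}$ is convex. The upper bound reduces to $2\sqrt t\le1+t$. □

### 2.2. Saddle points and the metric

Write $w=(x,y,\lambda)$, $\theta(w)=\theta_1(x)+\theta_2(y)$ and $\mathscr W=\mathbb R^{n_1}_+\times\mathbb R^{n_2}_+\times\mathbb R^l$. The set $\mathscr W^*$ of saddle points consists of the $w^*\in\mathscr W$ with $Ax^*+By^*=b$ and
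$$\theta(w)-\theta(w^*)-(\lambda^*)^\top(Ax+By-b)\ge0,\qquad\forall w\in\mathscr W.\tag{2.1}$$
We use the $H$-norm of [7], written as
$$\|w\|^2=r'|x|^2+s'|y|^2+(1-\alpha)\beta|By|^2+\frac1{\tau\beta}|\lambda-\alpha\beta By|^2,\tag{2.2}$$
and denote its inner product by $\langle\cdot,\cdot\rangle$. Define two linear maps into $\mathbb R^l$ by
$$\mathsf Lw=\frac{\lambda}{\sqrt\beta},\qquad \mathsf Qw=\frac{\lambda-\alpha\beta By}{\tau\sqrt\beta}.$$
By (2.2), $|\mathsf Lw|+|\mathsf Qw|\le C\|w\|$, where $C$ depends only on $\alpha$ and $\gamma$.

### 2.3. The function $\kappa$

For $1/2<p<3/4$ and $1\le u<2p$, define
$$\Gamma_p(u)=\frac{(2-2p)u}{2p-u},\qquad \kappa(p)=\max_{1\le u<2p}\frac{\log u}{\log\Gamma_p(u)}.$$
Note that $\Gamma_p(u)\ge\Gamma_p(1)>1$, and that $\Gamma_p(u)$ is strictly decreasing in $p$.

**Lemma 2.2.** *The function $\kappa$ is a continuous increasing bijection from $(1/2,3/4)$ onto $(0,1/3)$. The maximum is attained at $u=2p(1-\kappa(p))\in(1,2p)$, and there*
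$$\Gamma_p(u)=u^{1/\kappa(p)}=\frac{1-p}{\kappa(p)}\cdot\frac up.\tag{2.3}$$
*Moreover, $\kappa(p)$ is the only root in $(0,1/3)$ of $2p\,\kappa^\kappa(1-\kappa)^{1-\kappa}=(2-2p)^\kappa$.*

*Proof.* The quotient, extended by zero for $u\ge2p$, is jointly continuous. It vanishes at $u=1$. Thus $\kappa$ is continuous, every maximizer is interior, and $\kappa$ is strictly increasing.

As $p\downarrow1/2$, we have $\kappa(p)\le\log(2p)/\log\Gamma_p(1)\to0$. Since $\Gamma_p(u)>u/(3-2u)\ge u^3$, we have $\kappa(p)<1/3$. Letting $p\uparrow3/4$ and then $u\downarrow1$ shows that $\kappa(p)\to1/3$.

By definition, $u^{1/\kappa-1}(2p-u)\le2-2p$ on $[1,2p)$, with equality at a maximizer. Differentiation there gives $u=2p(1-\kappa)$, and substitution gives (2.3) and the stated equation. For fixed $\kappa$, that equation determines $p$ uniquely. Since $\kappa(\cdot)$ is a bijection, the last assertion follows. □

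For $l\ge4$, let $p_l$ be defined by $\kappa(p_l)=1/l$. It is the root in $(1/2,3/4)$ of
$$(2p)^l(l-1)^{l-1}=l^l(2-2p).$$

## 3. The method and its basic properties

We consider the method of [7], run without a stopping test.

**Algorithm 3.1.**

Step 0. Choose $w^{-1}=w^0\in\mathscr W$ with $x^0,y^0>0$. Set $k=0$.

Step 1. Choose $\rho_k\ge0$ and compute
$$\begin{cases}\bar w^k=w^k+\rho_k(w^k-w^{k-1}),\\ x^{k+1}=\arg\min_{x>0}\{L_\beta(x,\bar y^k,\bar\lambda^k)+r\,d_\phi(x,\bar x^k)\},\\ \lambda^{k+\frac12}=\bar\lambda^k-\alpha\beta(Ax^{k+1}+B\bar y^k-b),\\ y^{k+1}=\arg\min_{y>0}\{L_\beta(x^{k+1},y,\lambda^{k+\frac12})+s\,d_\phi(y,\bar y^k)\},\\ \lambda^{k+1}=\lambda^{k+\frac12}-\gamma\beta(Ax^{k+1}+By^{k+1}-b).\end{cases}$$

Step 2. Increase $k$ by one and return to Step 1.

In Sections 3 and 4 we make the following assumptions.

**Assumption A.** For every $k$, $0\le\rho_k\le\sigma/8$ and $\bar x^k,\bar y^k>0$.

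**Assumption B.** The set $\mathscr W^*$ is nonempty.

Positivity is needed for $d_\phi$ to be defined, and it can always be achieved by decreasing $\rho_k$. The $\rho_k$ may depend on the iterates, and no summability is assumed.

Let $w^*$ be the point of $\mathscr W^*$ nearest to $w^0$, and let $R=\|w^0-w^*\|$. For $k\ge1$, put
$$g^k=(g_x^k,g_y^k,g_\lambda^k)=\bar w^{k-1}-w^k,\qquad \mathcal R_k=\min_{1\le i\le k}\|g^i\|,\qquad q^k=Ax^k+By^k-b,$$
$$\tilde\lambda^k=\bar\lambda^{k-1}-\beta(q^k+Bg_y^k),\qquad\tilde w^k=(x^k,y^k,\tilde\lambda^k),\qquad \epsilon_k=\tfrac\mu2\big(r|g^k_x|^2+s|g_y^k|^2\big).$$
We call $\|g^k\|$ the residual. In this section the constants depend only on $\alpha,\gamma,\mu$. The first lemma contains a relative error condition of the type introduced by Solodov and Svaiter [13].

**Lemma 3.2.** *For all $j,k\ge1$, we have $\mathsf Qg^k=\sqrt\beta\,q^k$ and*
$$\|\tilde w^k-w^k\|\le C\|g^k\|,\quad 0\le\epsilon_k\le\|g^k\|^2,\quad 2\langle g^k,\tilde w^k-w^k\rangle+2\epsilon_k\le(1-\sigma)\|g^k\|^2,\tag{3.1}$$
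$$0\le\theta(w^k)-\theta(w^*)-(\lambda^*)^\top q^k\le\langle g^k,\tilde w^k-w^*\rangle+\epsilon_k,\tag{3.2}$$
$$D_{kj}:=\theta(w^j)-\theta(w^k)-\langle g^k,\tilde w^j-\tilde w^k\rangle-(\tilde\lambda^k)^\top q^j+(q^k)^\top\tilde\lambda^j+\epsilon_k\ge0.\tag{3.3}$$
*Consequently,*
$$M_{kj}:=\langle g^k-g^j,\tilde w^k-\tilde w^j\rangle+\epsilon_k+\epsilon_j=D_{kj}+D_{jk}\ge0.\tag{3.4}$$

*Proof.* We drop the index $k$ from $g$ and $q$. The multiplier updates give $g_\lambda=\tau\beta q+\alpha\beta Bg_y$. Hence $\mathsf Qg=\sqrt\beta q$ and
$$\langle g,w\rangle=r'g_x^\top x+s'g_y^\top y+\beta\big((1-\alpha)Bg_y-\alpha q\big)^\top By+q^\top\lambda.\tag{3.5}$$
Also, $\lambda^k-\tilde\lambda^k=\beta((1-\tau)q+(1-\alpha)Bg_y)$. The first two bounds in (3.1) now follow from (2.2). For the third, compute
$$\|g\|^2+2\langle g,w^k-\tilde w^k\rangle-2\epsilon_k=\tfrac{1-\mu}2\big(r|g_x|^2+s|g_y|^2\big)+\beta\big[(1-\alpha)|Bg_y+q|^2+(1-\gamma)|q|^2\big].$$
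The bracket is at least $\frac{1-\gamma}3((1-\alpha)|Bg_y|^2+\tau|q|^2)$, so the right side is at least $\sigma\|g\|^2$.

For $w\in\mathscr W$, the optimality conditions of the two subproblems read
$$\theta_1(x)-\theta_1(x^k)\ge(x-x^k)^\top\big(A^\top\tilde\lambda^k-r\Psi(\bar x^{k-1},x^k)\big),$$
$$\theta_2(y)-\theta_2(y^k)\ge(y-y^k)^\top\big(B^\top[\tilde\lambda^k+(1-\alpha)\beta Bg_y-\alpha\beta q]-s\Psi(\bar y^{k-1},y^k)\big).$$
Adding them and using Lemma 2.1 and (3.5), we get
$$\theta(w)-\theta(w^k)\ge\langle g,w-\tilde w^k\rangle+(\tilde\lambda^k)^\top(Ax+By-b)-q^\top\lambda-\epsilon_k.$$
The choice $w=\tilde w^j$ gives (3.3). The choice $w=w^*$, together with (2.1), gives (3.2). □

We next absorb the inertia into a change of time, using weights due to Attouch and Cabot [14]. Let
$$h_k=1+\rho_k+\rho_k\rho_{k+1}+\cdots,\qquad t_k=h_1+\dots+h_k,\qquad t_0=0,$$
$$\Delta^k=w^k-w^{k-1},\qquad z^k=w^k+(h_k-1)\Delta^k.$$
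Then $1\le h_k\le1+\sigma/7$. From $h_{k-1}-1=\rho_{k-1}h_k$ and $\Delta^k=\rho_{k-1}\Delta^{k-1}-g^k$ we obtain
$$z^0=w^0,\qquad z^k=z^{k-1}-h_kg^k.\tag{3.6}$$
Let $z(t)$ be the piecewise linear curve with $z(t_k)=z^k$. For $t\in(t_{k-1},t_k]$, set
$$g(t)=g^k,\quad d(t)=z(t)-\tilde w^k,\quad \pi(t)=\langle g^k,d(t)\rangle-\epsilon_k,\quad e(t)=e_k=\big(\|g^k\|^2+\|\Delta^k\|^2\big)^{1/2}.$$
For $t\le0$, let $z(t)=w^0$ and let the other four functions vanish. Then $z'=-g$ almost everywhere, $\|d\|\le Ce$ and $|\pi|\le Ce^2$.

**Lemma 3.3.** *We have $\|z(t)-w^*\|\le R$ for all $t$, and $\sum_ke_k^2\le CR^2$. If $\{\chi_k\}_{k\geq1}$ is bounded and nonnegative and $\chi_{k+1}\le2\chi_k$ for all $k$, then*
$$\sum_k\chi_k\int_{t_{k-1}}^{t_k}\pi\ \ge\ \frac\sigma{24}\sum_k\chi_ke_k^2.\tag{3.7}$$

*Proof.* The mean of $z$ on $(t_{k-1},t_k]$ is $w^k+(h_k-1)\Delta^k+\frac12h_kg^k$. Thus (3.1) gives
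$$\int_{t_{k-1}}^{t_k}\pi\ge h_k\Big(\frac\sigma2\|g^k\|^2-\frac\sigma7\|g^k\|\|\Delta^k\|\Big)\ge\frac{3\sigma}7\|g^k\|^2-\frac\sigma{12}\|\Delta^k\|^2.$$
Suppose first that $\{\chi_k\}$ has finite support. Since $\Delta^0=0$ and $\|\Delta^k\|^2\le\frac1{32}\|\Delta^{k-1}\|^2+2\|g^k\|^2$, we have $\sum\chi_k\|\Delta^k\|^2\le3\sum\chi_k\|g^k\|^2$. This proves (3.7) in that case.

By (3.2), $\frac12\frac d{dt}\|z-w^*\|^2\le-\pi$. Taking for $\chi$ the indicator of $\{1,\dots,K\}$, we get
$$\|z^K-w^*\|^2+\frac\sigma{12}\sum_{k\le K}e_k^2\le R^2.$$
This gives the first two assertions. The general case of (3.7) follows by truncation. □

**Remark 3.4.** Lemma 3.3 gives $\mathcal R_k=o(1/\sqrt k)$. By Lemmas 3.2 and 3.3, the residual also controls the constraint violation and the objective error:
$$|q^k|\le\frac{\|g^k\|}{\sqrt{\tau\beta}},\qquad|\theta(w^k)-\theta(w^*)|\le C\Big(R+\frac{|\lambda^*|}{\sqrt\beta}\Big)\|g^k\|.$$

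## 4. The density of the slow iterations

Fix $p\in(1/2,3/4)$. If $R=0$, then $\mathcal S_p$ is empty. Otherwise, we divide all vectors by $R$, and the values $\theta(w^k),\epsilon_k$ by $R^2$, and so assume that $R=1$. In this section, constants and thresholds depend only on $\alpha,\gamma,\mu,l,p$ and on the parameters named in each statement.

Let $\psi(\varsigma)=\varphi(\varsigma)-\frac12\varphi(\varsigma/2)$. This function has integral zero and is supported in $[-2,2]$. For every smooth $f$ with compact support, integration by parts gives
$$\int f(\varsigma)g(t+m\varsigma)\,d\varsigma=\frac1m\int f'(\varsigma)\big(z(t+m\varsigma)-z(t)\big)\,d\varsigma.\tag{4.1}$$
The first lemma finds an oscillation near every large slow index.

**Lemma 4.1.** *For every sufficiently large $N\in\mathcal S_p$, there are a number $m=m(N)$ with*
$$c\sqrt N/\log N\le m\le CN^p$$
*and a set $U\subset[N/2,2N]$ of measure at least $cN/\log^4N$ with the following property. For $t\in U$, the quantity $V(t)=\|\int\psi(\varsigma)g(t+m\varsigma)d\varsigma\|$ satisfies*
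$$V(t)\ge\frac{N^{-p}}{\log^3N},\qquad\sup_{|a|\le2m}\|z(t+a)-z(t)\|\le mV(t)\log^3N.\tag{4.2}$$

*Proof.* Put
$$W=\frac N{\log^2N},\qquad\chi(t)=\exp\Big(-\frac{|t-N|}W\Big),\qquad\|f\|_\chi^2=\frac1W\int_{\mathbb R}\chi\|f\|^2,\qquad v=\|e\|_\chi.$$
Since $\|g\|>N^{-p}$ on $(0,N]$, we have $v\ge N^{-p}/2$. For $|a|\le W$, let $J_a(t)=\|z(t+a)-z(t)\|^2$. A shift by at most $W$ changes $\chi$ by a factor of at most $3$. The Cauchy-Schwarz inequality therefore gives
$$\frac1W\int\chi J_a\le3a^2v^2.\tag{4.3}$$
For almost every $t>W$, (3.4) implies
$$-\tfrac12J_a'(t)\ge\pi(t)+\pi(t+a)-\langle g(t+a),d(t)\rangle-\langle g(t),d(t+a)\rangle.\tag{4.4}$$
For $t\le W$, both sides are bounded by a constant, and $W^{-1}\int_{-\infty}^W\chi=o(v^2)$.

We use (4.4) in two ways. First, it gives
$$(\chi J_a)'(t)\le\chi(t)\big(J_a(t)/W+Ce(t)^2+Ce(t+a)^2+C\mathbf 1_{t\le W}\big).$$
Integrating from $-\infty$ and using (4.3), we obtain
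$$\chi(t)J_a(t)\le C(a^2+W)v^2,\qquad\forall t.\tag{4.5}$$

Second, multiply (4.4) by $\chi/W$ and integrate over $\mathbb R$, with an error $o(v^2)$ from $t\le W$. After integration by parts, (4.3) bounds the left side by $Ca^2v^2/W$. The two terms containing $\pi$ contribute at least $cv^2$. This follows from (3.7) with the weights $\chi(t_k)$ and $\chi(t_k-a)$, because $\chi$ varies by a factor $1+O(1/W)$ over one step. In the last term, substitute $t-a$ for $t$ and use $\chi(t-a)=(1+O(|a|/W))\chi(t)$. For large $N$, this yields
$$cv^2\le\frac1W\int\chi(t)\langle g(t+a)+g(t-a),d(t)\rangle\,dt+C\frac{a^2+|a|}Wv^2.$$
Let $G_m(t)=\int\varphi(\varsigma)g(t+m\varsigma)d\varsigma$. Take $m_0=c_0\sqrt W$ with $c_0$ small, put $a=m_0\varsigma$, and average with the even weight $\varphi$. Since $\|d\|_\chi\le Cv$, we get $\|G_{m_0}\|_\chi\ge c_1v$.

On the other hand, (4.1) gives $\|G_m\|_\chi\le C/m$, which is at most $c_1v/2$ once $m\ge C_1N^p$. By telescoping, some $m=2^im_0\le C_1N^p$ satisfies
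$$\|G_m-G_{2m}\|_\chi\ge cv/\log N.$$
For this $m$, we have $V=\|G_m-G_{2m}\|$, $2m\le W$ and $W\le Cm^2$. Hence, by (4.1) and (4.5),
$$\int\chi V^2\ge\frac{cNv^2}{\log^4N},\qquad\chi\sup_{|a|\le2m}J_a\le Cm^2v^2,\qquad\chi V^2\le Cv^2.\tag{4.6}$$
Let $U=\{t\in[N/2,2N]:\chi(t)V(t)^2\ge v^2/\log^5N\}$. The integral of $\chi V^2$ outside $U$ is at most
$$2Nv^2/\log^5N+CW\exp(-\tfrac12\log^2N)=o(Nv^2/\log^4N).$$
The first and third bounds in (4.6) now give the lower bound on the measure of $U$. The second bound and the definition of $U$ give (4.2). □

The next lemma shows that $l+1$ oscillations with separated periods cannot all have large amplitudes.

**Lemma 4.2.** *Let $\Lambda>1$ and $\varepsilon>0$. If $K$ is sufficiently large, there are no $N_0,\dots,N_l\in\mathcal S_p\cap[K,K^\Lambda]$ such that the numbers $m_i=m(N_i)$ satisfy*
$$m_j\ge K^\varepsilon m_i,\qquad m_j\min\{N_i,N_j\}\ge K^\varepsilon N_i^pN_j^p,\qquad\forall i<j.\tag{4.7}$$

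*Proof.* Suppose that such indices exist. In this proof, $\lessapprox$ denotes an inequality up to a factor bounded by a fixed power of $\log K$. For $t,t'>0$, let
$$E(t,t')=\langle g(t)-g(t'),z(t)-z(t')\rangle+C_0\big(e(t)^2+e(t')^2\big).$$
Choose $C_0$ so that $E(t,t')\ge M_{kj}+e_k^2+e_j^2\ge0$ whenever $t\in(t_{k-1},t_k]$ and $t'\in(t_{j-1},t_j]$. The first term of $E$ equals $-\frac12(\partial_t+\partial_{t'})\|z(t)-z(t')\|^2$. Thus Lemma 3.3 gives
$$\int_I\int_{I'}E\le C(|I|+|I'|),\qquad\int_IE(t+a,t+a')\,dt\le C\tag{4.8}$$
for all intervals and shifts for which the arguments are positive.

Let $U_i$ be the set that Lemma 4.1 assigns to $N_i$. Choose $T_i\in U_i$ independently and uniformly, and put
$$E_{ij}=\int_{-2}^2\int_{-2}^2E(T_i+m_i\varsigma,T_j+m_j\varsigma')\,d\varsigma\, d\varsigma'.$$
The expectation of $\min\{N_i,N_j\}E_{ij}$ is $\lessapprox1$. This follows from the first bound in (4.8) when $i\ne j$, and from the second when $i=j$. We can therefore fix the $T_i$ so that
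$$E_{ij}\lessapprox1/\min\{N_i,N_j\},\qquad\forall i,j.\tag{4.9}$$

Let $V_i$ be the value at $T_i$ of the function $V$ belonging to $N_i$. With $\psi_1=\psi$ and $\psi_2=\psi'$, define for $a=1,2$
$$g_{i,a}=\frac1{V_i}\int\psi_a(\varsigma)g(T_i+m_i\varsigma)\,d\varsigma,\qquad z_{i,a}=\frac1{m_iV_i}\int\psi_a(\varsigma)z(T_i+m_i\varsigma)\,d\varsigma.$$
By (4.1) and (4.2), these vectors have norms $\lessapprox1$, and $z_{i,2}=g_{i,1}$ is a unit vector.

Now consider the kernel
$$\langle g(t),z(t')\rangle+(\mathsf Lz(t))^\top\mathsf Qg(t')-(\mathsf Qg(t))^\top\mathsf Lz(t').\tag{4.10}$$
Replacing $z$ by $\tilde w$ changes it by $O(e(t)e(t'))$. By (3.3) and $0\le D_{kj}\le M_{kj}$, it is therefore the sum of a function of $t$, a function of $t'$, and a term bounded by $CE(t,t')$.

Put $t=T_j+m_j\varsigma$ and $t'=T_i+m_i\varsigma'$, and integrate against $\psi_b(\varsigma)\psi_a(\varsigma')$, where $a,b\in\{1,2\}$. The functions of one variable disappear. By (4.2) and (4.9),
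$$\Big|(\mathsf Qg_{i,a})^\top\mathsf Lz_{j,b}+\frac{m_i}{m_j}\Big(\langle g_{j,b},z_{i,a}\rangle-(\mathsf Qg_{j,b})^\top\mathsf Lz_{i,a}\Big)\Big|\lessapprox\frac{N_i^pN_j^p}{m_j\min\{N_i,N_j\}}.\tag{4.11}$$
For $i<j$, (4.7) gives $|(\mathsf Qg_{i,a})^\top\mathsf Lz_{j,b}|\lessapprox K^{-\varepsilon}$. For $i=j$, the right side of (4.11) is $\lessapprox K^{2p-3/2}$. Taking $a=2$ and $b=1$, we find
$$(\mathsf Qg_{i,1})^\top\mathsf Lz_{i,2}-(\mathsf Qg_{i,2})^\top\mathsf Lz_{i,1}=1+o(1).$$
Hence we may choose $a_i,b_i$ with $|(\mathsf Qg_{i,a_i})^\top\mathsf Lz_{i,b_i}|\ge1/3$.

Consider the matrix with entries $(\mathsf Qg_{i,a_i})^\top\mathsf Lz_{j,b_j}$, $0\le i,j\le l$. In modulus, all its entries are $\lessapprox1$, those above the diagonal are $\lessapprox K^{-\varepsilon}$, and those on the diagonal are at least $1/3$. Its determinant is therefore nonzero for large $K$. But its rank is at most $l$, since $\mathsf Q$ and $\mathsf L$ take values in $\mathbb R^l$. This contradiction completes the proof. □

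We can now prove the main result.

**Theorem 4.3.** *Let Assumptions A and B hold, and let $1/2<p<p'<3/4$ and $\Lambda>1$. There is $K_0$, depending only on $l,p,p',\Lambda,\alpha,\gamma,\mu$, such that*
$$\sum_{k\in\mathcal S_p\cap[K,K^\Lambda]}\frac1{k\log k}\le l\kappa(p')\log\frac\Lambda{p'-p}+1,\qquad\forall K\ge K_0.\tag{4.12}$$
*In particular, $\overline{\rm dens}\,\mathcal S_p\le\min\{1,l\kappa(p)\}$.*

*Proof.* Put $\delta=\frac32-2p$ and $Q=l\lceil4\Lambda/\delta\rceil$. Fix $\varepsilon\in(0,\delta/4]$ with $(2Q+2)\varepsilon\le(p'-p)/2$. Let
$$\mathcal T=\{T\in[1,\Lambda]:K^T\in\mathcal S_p\}.$$
This set is finite, and we may suppose that it is nonempty. Define $f$ on $\mathcal T$ by $m(K^T)=K^{f(T)}$. For large $K$, Lemma 4.1 gives
$$T/2-\varepsilon\le f(T)\le pT+\varepsilon.\tag{4.13}$$
By Lemma 4.2, no $T_0,\dots,T_l\in\mathcal T$ satisfy
$$f(T_j)\ge f(T_i)+\varepsilon,\qquad f(T_j)+\min\{T_i,T_j\}\ge p(T_i+T_j)+\varepsilon,\qquad\forall i<j.\tag{4.14}$$

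We first group the values of $f$. By (4.13), the second condition in (4.14) holds whenever $|T_i-T_j|\le\delta/4$. Cover $[1,\Lambda]$ by intervals of that length. It follows that every $\varepsilon$-separated subset of $f(\mathcal T)$ has at most $Q$ elements. Cut $f(\mathcal T)$ at each gap of length at least $\varepsilon$, and call the pieces clusters. Every cluster has diameter at most $2Q\varepsilon$, since otherwise a greedy choice would give $Q+1$ separated points.

Next, let $a_1=\min\mathcal T$. Given $a_j$, let $\mathcal C_j$ be the cluster containing $f(a_j)$, and let $b_j$ be the largest $T\in\mathcal T$ with $f(T)\le\max\mathcal C_j$. Let $a_{j+1}$ be the next element of $\mathcal T$ after $b_j$, and stop if there is none. The intervals $[a_j,b_j]$ cover $\mathcal T$, and the clusters $\mathcal C_j$ are strictly increasing. By (4.13),
$$b_j/2\le f(a_j)+(2Q+1)\varepsilon.$$
Define $c_j=(p'a_j-b_j/2)/(1-p')$. The last inequality, (4.13) and $a_j\ge1$ give
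$$c_j\ge p'-p,\qquad(1-p')c_j\ge pa_j-f(a_j)+\varepsilon.\tag{4.15}$$
In particular, $u_j=b_j/a_j$ belongs to $[1,2p')$, and $b_j/c_j=\Gamma_{p'}(u_j)$.

We claim that no point lies in $l+1$ of the intervals $[c_j,b_j]$. Suppose that those with indices $j_0<\dots<j_l$ share a point. Put $T_0=b_{j_0}$ and $T_i=a_{j_i}$ for $i\ge1$. These numbers increase, and their values under $f$ lie in strictly increasing clusters. For $i<i'$, (4.15) gives
$$pT_{i'}-f(T_{i'})+\varepsilon\le(1-p')c_{j_{i'}}\le(1-p)b_{j_0}\le(1-p)T_i.$$
Thus (4.14) holds, which is impossible. This proves the claim.

All the intervals $[c_j,b_j]$ lie in $[p'-p,\Lambda]$. Integrating their indicators against $dT/T$, we obtain
$$\sum_j\log\Gamma_{p'}(u_j)\le l\log\frac\Lambda{p'-p}.$$
Each term is at least $\log\Gamma_{p'}(1)>0$, so the number of terms is bounded independently of $K$. Finally,
$$\sum_{K^{a_j}\le k\le K^{b_j}}\frac1{k\log k}\le\log u_j+\frac1K\le\kappa(p')\log\Gamma_{p'}(u_j)+\frac1K.$$
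Summing over $j$ proves (4.12). For the density bound, apply (4.12) with $K=K_0^{\Lambda^i}$, $i=0,1,\dots$, and add the results. Then let $\Lambda\to\infty$ and $p'\downarrow p$. □

**Corollary 4.4.** *Let Assumptions A and B hold. Suppose that $l\le3$ and $1/2<p<3/4$, or that $l\ge4$ and $1/2<p<p_l$. Then there are $\Lambda$ and $K_0$, depending only on $l,p,\alpha,\gamma,\mu$, such that every interval $[K,K^\Lambda]$ with $K\ge K_0$ contains an index $k$ with $\mathcal R_k\le Rk^{-p}$. Moreover, $\liminf k^p\mathcal R_k=0$.*

*Proof.* Choose $p'>p$ with $l\kappa(p')<1$. For large $\Lambda$, the right side of (4.12) is less than $\log\Lambda-1$. The sum over all integers in $[K,K^\Lambda]$ is at least $\log\Lambda-1$. This proves the first assertion. Applying it with a slightly larger $p$ proves the second. □

The same argument applies to averaged operators, where each oscillation occupies two dimensions.

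**Theorem 4.5.** *Let $\mathsf T$ be a nonexpansive map of the Euclidean space $\mathbb R^n$, $n\ge2$, with a fixed point. Let $\vartheta\in(0,1)$ and $w^k=(1-\vartheta)w^{k-1}+\vartheta\mathsf Tw^{k-1}$. Put $g^k=w^{k-1}-w^k$ and $R={\rm dist}(w^0,{\rm Fix}\,\mathsf T)$. Then Theorem 4.3 and Corollary 4.4 hold with $l=\lfloor n/2\rfloor$, and with $\vartheta$ in place of $\alpha,\gamma,\mu$.*

*Proof.* Take $\tilde w^k=\frac12(w^{k-1}+\mathsf Tw^{k-1})$ and $\epsilon_k=\rho_k=0$. Then (3.1) holds with $\sigma=\min\{1,1/\vartheta-1\}$. Nonexpansiveness gives $M_{kj}\ge0$ and $\langle g^k,\tilde w^k-w^*\rangle\ge0$ for every fixed point $w^*$. These facts suffice for Lemmas 3.3 and 4.1, and for the proof of Lemma 4.2 up to (4.10).

Replace (4.10) by $\langle g(t),z(t')\rangle+\langle z(t),g(t')\rangle$. By the definition of $E$, this kernel also differs by $O(E)$ from a sum of functions of one variable. Hence
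$$\Big|\langle g_{i,a},z_{j,b}\rangle+\frac{m_i}{m_j}\langle g_{j,b},z_{i,a}\rangle\Big|$$
satisfies the bound in (4.11). Consider the matrix $(\langle g_{i,a},z_{j,b}\rangle)$ of order $2l+2$. Its entries are $\lessapprox1$, its blocks above the diagonal are $\lessapprox K^{-\varepsilon}$, and its diagonal blocks tend to $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. It is therefore nonsingular for large $K$, which contradicts $n<2l+2$. Thus Lemma 4.2 holds, and the remaining proofs are unchanged. □

## 5. The sharpness of the bounds

We first construct a trajectory and then find a convex function that produces it, using the convex interpolation inequalities; see [15]. Each constraint carries a sequence of oscillations. One extra variable drifts slowly, and its strict convexity absorbs the errors made in starting and stopping them.

Fix the parameters of Algorithm 3.1 and any sequence $\rho_k\in[0,\sigma/8]$. Let
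$$\tfrac12<p<\tfrac34,\qquad1<u<2p,\qquad\Gamma>\max\{\Gamma_p(u),u/p\}.\tag{5.1}$$
For $\eta\in(0,1/10)$ and large real $N$, put
$$M=N^{1/u},\quad\nu=N^{-1/2-\eta},\quad a=M^{-p}/\nu,\quad S=\lceil3N^{(1+\eta)/\Gamma}\rceil,\quad N'=\lfloor N^{1+\eta}\rfloor.$$
We fix $\eta$ so small that, for all large $N$,
$$aS^\eta+M^{-p}S^{1+\eta}\le N^{-\eta},\qquad a^\Gamma N^{(1+\eta)(1-p+2\eta)}\le N^{-\eta}.\tag{5.2}$$
This is possible because, at $\eta=0$, the three exponents of $N$ on the left are $\frac12-\frac pu$, $\frac1\Gamma-\frac pu$ and $\Gamma(\frac12-\frac pu)+1-p$. All are negative by (5.1). Since $M\ge N^{2/3}$ and $S\le M^p$, we also have
$$M^{-1}\log^3N=o(\min\{\nu,1/S\}),\qquad\nu^2=o(1/N).\tag{5.3}$$
Constants may now depend on all the fixed parameters, but not on $N$ or on the iteration index.

In (1.1), take $n_1=2l+1$, $n_2=1$, $B=0$, $\theta_2=0$ and $y^0=1$. Then $y^k=1$ for all $k$. Write
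$$x=\mathbf 1+X,\qquad X=(\zeta,\xi,q)\in\mathbb R\times\mathbb R^l\times\mathbb R^l,\qquad\theta_1(x)=F(X),$$
and let the constraint be $q=0$. Iteration indices are now subscripts, and a bar still denotes extrapolation.

For scalars, put $\Phi(\bar t,t)=-r\Psi(1+\bar t,1+t)$. This function decreases in $t$ with slope at most $-r/2$. By Lemma 2.1, it equals $r'(\bar t-t)+O((\bar t-t)^2)$ for $|t|,|\bar t|\le1/2$. Consider the componentwise relations
$$\begin{gathered}\lambda_k=\bar\lambda_{k-1}-\tau\beta q_k,\qquad Y_k^\zeta=\Phi(\bar\zeta_{k-1},\zeta_k),\\ Y_k^\xi=\Phi(\bar\xi_{k-1},\xi_k),\qquad Y_k^q=\bar\lambda_{k-1}-\beta q_k+\Phi(\bar q_{k-1},q_k).\end{gathered}\tag{5.4}$$
Suppose that $(X_{-1},\lambda_{-1})=(X_0,\lambda_0)$ and that all entries of all $X_k$ lie in $[-1/4,1/4]$. Then Algorithm 3.1 generates this sequence provided that (5.4) holds and $Y_k\in\partial F(X_k)$ for all $k\ge1$. For $j,k\ge1$, set
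$$\Omega(k,j)=T^{-1-2\eta}\min\{1,|k-j|/T\}^2,\qquad T=\min\{k,j\}.$$

**Lemma 5.1.** *There are $\zeta_k\in(0,1/4]$, with $\zeta_{-1}=\zeta_0$, and numbers $F_k$ such that, for $j,k\ge1$,*
$$\zeta_k\asymp k^{-\eta},\qquad\bar\zeta_{k-1}-\zeta_k\asymp k^{-1-\eta},\qquad F_j-F_k-Y_k^\zeta(\zeta_j-\zeta_k)\ge c\,\Omega(k,j).$$

*Proof.* Put $n=1+1/\eta$ and take $\zeta_0$ small. Define $\zeta_k$ by $\Phi(\bar\zeta_{k-1},\zeta_k)=(n+1)\zeta_k^n$. If $0<\bar\zeta_{k-1}\le1/4$, this equation has one root in $(0,\bar\zeta_{k-1})$, and
$$c\zeta_k^n\le\bar\zeta_{k-1}-\zeta_k\le C_1\zeta_k^n.$$
Assume inductively that $0\le\zeta_{k-2}-\zeta_{k-1}\le2C_1\zeta_{k-1}^n$. For small $\zeta_0$, this implies $0<\bar\zeta_{k-1}\le\zeta_{k-1}$ and $\zeta_{k-1}^n\le2\zeta_k^n$. Since $\rho_{k-1}\le1/8$, we get
$$c\zeta_k^n\le\zeta_{k-1}-\zeta_k\le2C_1\zeta_k^n,$$
which completes the induction. Hence $\zeta_k^{-1/\eta}-\zeta_{k-1}^{-1/\eta}\asymp1$, and the first two assertions follow.

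Let $F_k=\zeta_k^{n+1}$. By Taylor's formula, the left side of the third assertion is at least $c\zeta_T^{n-1}(\zeta_j-\zeta_k)^2$. This is at least $c\,\Omega(k,j)$. □

The next lemma produces one oscillation on one constraint.

**Lemma 5.2.** *For every large $N$, there are scalar sequences $\xi_k,q_k,\lambda_k,F_k$ with the following properties. Write $X_k=(\xi_k,q_k)$ and $Y_k=(Y_k^\xi,Y_k^q)$. The relations (5.4) for these variables hold, and:*

*(a) $X_k,Y_k,\lambda_k$ vanish unless $S<k\le N'+4$, and $F_k=0$ for $k\le S$.*

*(b) With $a_k=\nu^{-1}(M+k)^{-p}\le a$,*
$$|\xi_k|+|\lambda_k|+|Y_k^q|\le Ca_k,\qquad|q_k|+|Y_k^\xi|\le C(\nu a_k+a/k).$$

*(c) $|\bar\xi_{k-1}-\xi_k|+|\bar\lambda_{k-1}-\lambda_k|\ge c(M+k)^{-p}$ for $3S<k\le N$.*

*(d) $F_j-F_k-Y_k^\top(X_j-X_k)\ge-CN^{-\eta}\Omega(k,j)$ for all $j,k\ge1$.*

*Proof.* Let $\omega=\nu\sqrt{r'/(\tau\beta)}$. Define a strongly convex function $P$ by
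$$P(0)=0,\qquad P'(t)=\big(N^{-1}+M^{-1}|t/a|^{1/p}\big)t.$$
Let $P^*$ be its conjugate, and put $G(\xi,q)=P(\xi)+P^*(q-\omega\xi)$. Then $G$ is convex and differentiable, and $\nabla G(0)=0$. With $h_k,t_k$ as in Section 3, put
$$f_k=\frac aS\,\varphi(2k/S-3)\cos(\nu t_{k-1}+\vartheta).$$
Thus $f_k=0$ unless $S<k<2S$. Since $\cos^2+\sin^2=1$, we can choose the phase $\vartheta$ so that
$$\sum_kh_kf_k\cos(\nu t_{k-1}+\vartheta)\ge ca.\tag{5.5}$$
Start from zero. For $k\le N'$, perform step $k$ of the algorithm with the objective $G(\xi,q)+f_k\xi$. Then $Y_k=\nabla G(X_k)+(f_k,0)$, that is,
$$q_k=\omega\xi_k+P'(Y_k^q),\qquad Y_k^\xi=P'(\xi_k)-\omega Y_k^q+f_k.\tag{5.6}$$
The bounds below show inductively that all these steps are well defined. Introduce the complex numbers
$$Z_k=\sqrt{r'}\xi_k+\frac{{\rm i}\lambda_k}{\sqrt{\tau\beta}},\qquad\hat Z_k=Z_k+(h_k-1)(Z_k-Z_{k-1}),$$
$$\delta_k=\rho_{k-1}(Z_{k-1}-Z_{k-2})-(Z_k-Z_{k-1}),\qquad\mathcal D_k=\frac{P'(\xi_k)}{\sqrt{r'}}+{\rm i}\sqrt{\tau\beta}\,P'(\lambda_k).$$
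As in (3.6), $\hat Z_{k-1}=\hat Z_k+h_k\delta_k$.

*Step 1: one iteration.* Suppose that $f_k$ and the values of $\xi,q,\lambda$ at times $k-1$ and $k-2$ are bounded in modulus by some $m\le a\log N$. Monotonicity of $\nabla G$, (5.4) and the slope bound for $\Phi$ give
$$0\le\nabla G(X_k)^\top X_k\le Cm|X_k|-c|X_k|^2.$$
Thus $X_k$, $\lambda_k$ and $Y_k^q$ are $O(m)$. On this range, $P''\le CM^{-1}\log^2N=o(\nu)$. By (5.4) and (5.6),
$$|q_k|\le C\nu m,\qquad|Y_k^\xi|+|\delta_k|\le C(\nu m+|f_k|).\tag{5.7}$$
If also $q_{k-1},q_{k-2}=O(\nu m)$, then $Y_k^q=\lambda_k+O(\nu m)$. Substituting in (5.6) and expanding $\Phi$, we obtain
$$\delta_k={\rm i}\nu Z_k+\mathcal D_k+f_k/\sqrt{r'}+O(\nu^2m+f_k^2).\tag{5.8}$$

*Step 2: the indices $k\le3S$.* Take $m=a\log N$. As long as the hypothesis of Step 1 holds, (5.7) shows that $Z_k-Z_{k-1}$ and $\hat Z_k-Z_k$ are $O(\nu m+a/S)$. By (5.3) and (5.8),
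$$\hat Z_{k-1}=\exp({\rm i}\nu h_k)\hat Z_k+h_kf_k/\sqrt{r'}+o(a/S),$$
uniformly in $k$. Hence
$$\exp({\rm i}\nu t_k)\hat Z_k=-\frac1{\sqrt{r'}}\sum_{j\le k}h_jf_j\exp({\rm i}\nu t_{j-1})+o(a).$$
This gives $|Z_k|\le Ca$. The hypothesis of Step 1 therefore persists up to $3S$, and in fact holds with $m=Ca$. By (5.5), $|Z_k|\asymp a$ for $2S\le k\le3S$. For these indices,
$$|Z_k-Z_{k-1}|\le Ca\big(\nu+8^{-(k-2S)}\big).$$
Since $S$ grows like a power of $N$, there is a constant $C_1$ such that
$$|Z_k-Z_{k-1}|+|q_k|\le C_1\nu|Z_k|\tag{5.9}$$
for $k=3S-1$ and $k=3S$.

*Step 3: the indices $3S<k\le N'$.* We show by induction that (5.9) persists and that $|\hat Z_k|$ decreases. The induction hypothesis allows us to apply Step 1 with $m=C|Z_{k-1}|=O(a)$. This gives $|q_k|+|\delta_k|\le C_2\nu|Z_{k-1}|$, where $C_2$ does not depend on $C_1$ once $N$ is large. Thus
$$|Z_k-Z_{k-1}|+|q_k|\le(C_1/8+C_2)\nu|Z_{k-1}|.$$
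Taking $C_1\ge4C_2$, we recover (5.9). In particular, $\hat Z_k=(1+O(\nu))Z_k$. Since $\mathcal D_k=o(\nu|Z_k|)$, (5.8) yields $|\delta_k|\asymp\nu|Z_k|$ and
$$|\hat Z_{k-1}|^2-|\hat Z_k|^2=2h_k\big(\xi_kP'(\xi_k)+\lambda_kP'(\lambda_k)\big)+O(\nu^2|Z_k|^2).$$
By (5.3), the right side is comparable to $\big(N^{-1}+M^{-1}(|\hat Z_k|/a)^{1/p}\big)|\hat Z_k|^2$. This completes the induction.

The numbers $v_k=(a/|\hat Z_k|)^{1/p}$ consequently satisfy
$$v_{3S}\asymp1,\qquad v_k-v_{k-1}\asymp v_k/N+1/M.$$
Hence $v_k\ge c(1+k/M)$ and $v_k\ge c\exp(ck/N)$. For $k\le N$, Gronwall's inequality also gives $v_k\le C(1+k/M)$. Together with Steps 1 and 2, this proves (c), and it proves (b) for $k\le N'$.

*Step 4: termination.* At times $N'-1$ and $N'$, the variables are $O(\exp(-cN^\eta))$. For $k>N'$, put $\xi_k=\lambda_k=0$, and define $q_k$ and $Y_k$ by (5.4). Then (a) and (b) hold for all $k$.

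Let $\mathbf f_k=Y_k-\nabla G(X_k)$. This vector equals $(f_k,0)$ for $k\le N'$ and vanishes for $k>N'+4$. At the four remaining indices it is $O(N^{-10})$, because $(P^*)'$ is $N$-Lipschitz.

*Step 5: the values.* Put $F_k=G(X_k)+\sum_{i\le k}\mathbf f_i^\top(X_i-X_{i-1})$. By convexity of $G$, the left side of (d) is at least $-|\Sigma|$, where
$$\Sigma=\sum_{T<i\le\max\{k,j\}}(\mathbf f_i-\mathbf f_k)^\top(X_i-X_{i-1}),\qquad T=\min\{k,j\}.$$
This expression is linear in $\mathbf f$, so we estimate its two parts separately. The four terminal vectors contribute zero if $T>N'+4$ or $k=j$. Otherwise they contribute $O(N^{-10})$, while $\Omega(k,j)\ge N^{-4}$.

The sequence $(f_i,0)$ contributes zero if $T\ge2S$. Suppose that $T<2S$, and put $v=a/S+\nu a$. For all $i$,
$$|f_i|\le Ca/S,\qquad|f_i-f_{i-1}|\le Cv/S,\qquad|\xi_i|\le Ca,\qquad|\xi_i-\xi_{i-1}|\le Cv.$$
The contribution is therefore at most $Cv^2|k-j|^2/S$ in modulus. It is also at most
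$$\sum_i|f_i||\xi_i-\xi_{i-1}|+|f_k||\xi_j-\xi_k|\le CSv^2.$$
Combining these bounds, we find that it is at most $C(S^{1+\eta}v)^2\Omega(k,j)$. By (5.2), $S^{1+\eta}v\le N^{-\eta}$. This proves (d). □

**Lemma 5.3.** *Let $l\ge1$ and let (5.1) hold. There are a problem (1.1) with $l$ constraints and Lipschitz objective, an initial point, and a number $N_0$ such that Assumptions A and B hold, $\|g^k\|\le Ck^{-p}$ for all $k$, and*
$$\mathcal R_k\ge ck^{-p}\qquad\text{for all integers }k\in\bigcup_{j\ge0}\big[N_0^{\Gamma^j},N_0^{u^l\Gamma^j}\big].\tag{5.10}$$

*Proof.* Take $\zeta_k$ from Lemma 5.1. In the $i$-th components of $\xi,q,\lambda$, take the sum of the sequences of Lemma 5.2 for
$$N=N_0^{u^i\Gamma^j},\qquad j=0,1,\dots,$$
where $N_0$ is large. Let $F_k$ be the sum of all the corresponding values, including those of Lemma 5.1. By Lemma 5.2(a), this sum is finite.

Consider two oscillations on the same constraint, with parameters $N$ and $\check N\ge N^\Gamma$. If $k$ lies in the support of the first and $j$ in that of the second, then $j\ge2k$. In particular, the supports are separated, so (5.4) holds for the sum. Moreover, $\check a\le a^\Gamma$ and $\check\nu+1/j\le\nu+1/k$. Lemma 5.2(b) and (5.2) give
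$$|Y_k^\top\check X_j|+|\check Y_j^\top X_k|\le C\check a(\nu a_k+a/k)\le Ca^\Gamma k^{-p}\le CN^{-\eta}\Omega(k,j).$$
For each pair $(k,j)$, at most one such mixed term occurs on each constraint. Adding the estimates of Lemmas 5.1 and 5.2(d), we obtain for the complete vectors
$$F_j-F_k-Y_k^\top(X_j-X_k)\ge\Big(c-C\sum_NN^{-\eta}\Big)\Omega(k,j)\ge0,$$
provided that $N_0$ is large. Here the sum runs over all the oscillations. Define
$$F(X)=\sup_{k\ge1}\{F_k+Y_k^\top(X-X_k)\}.$$
Then $F(X_k)=F_k$ and $Y_k\in\partial F(X_k)$. The $Y_k$ are bounded, so $F$ is finite, convex and Lipschitz. The entries of $X_k$ lie in $[-1/4,1/4]$. Hence Algorithm 3.1 generates the sequence, and Assumption A holds. Since $X_k\to0$ and $Y_k\to0$, we have $0\in\partial F(0)$. Thus $(\mathbf 1,1,0)\in\mathscr W^*$.

The upper bound on $\|g^k\|$ follows from (5.4), Lemma 5.1 and Lemma 5.2(b). Every $k$ in (5.10) belongs to $[M,N]$ for one of the oscillations. For $i\le3S$, Lemma 5.1 and (5.2) give
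$$\|g^i\|\ge cS^{-1-\eta}\ge cM^{-p}\ge ck^{-p}.$$
For $3S<i\le k$, Lemma 5.2(c) gives $\|g^i\|\ge ck^{-p}$. This proves (5.10). □

**Theorem 5.4.** *Fix the parameters of Algorithm 3.1, a sequence $\rho_k\in[0,\sigma/8]$, and $l\ge1$. Consider all problems (1.1) with $l$ constraints and all initial points for which Assumptions A and B hold.*

*(a) Let $1/2<p<3/4$. If $l\ge4$ or $p\le p_4$, then the supremum of $\overline{\rm dens}\,\mathcal S_p$ over these instances is $\min\{1,l\kappa(p)\}$.*

*(b) Let $l\ge4$. If $p<p_l$, then $\liminf k^p\mathcal R_k=0$ for every instance. If $p_l<p<3/4$, then some instance satisfies $\|g^k\|\asymp k^{-p}$ for all $k\ge1$.*

*Proof.* We begin with (b). Its first assertion follows from Corollary 4.4. Let $p>p_l$, let $u$ be the maximizer of Lemma 2.2 for $p_l$, and put $\Gamma=u^l=\Gamma_{p_l}(u)$. Then $\Gamma>\Gamma_p(u)$. Since $l(1-p_l)>1$, (2.3) also gives $\Gamma>u/p$. Thus Lemma 5.3 applies, and the intervals in (5.10) cover $[N_0,\infty)$. As $\mathcal R_k$ is nonincreasing, the lower bound extends to all $k$ after decreasing $c$.

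In (a), the upper bound is Theorem 4.3. If $l\ge4$ and $p>p_l$, apply (b) with an exponent in $(p_l,p)$. Then $\mathcal S_p$ contains all large integers. Since $p_l\le p_4$, it remains to treat $p\le p_4$.

In this case, $\kappa(p)\le1/4<1-p$. Let $u$ be the maximizer for $p$, and let $\Gamma>\Gamma_p(u)$. By (2.3), condition (5.1) holds. It continues to hold with some $p''<p$ in place of $p$. For the instance that Lemma 5.3 gives with the exponent $p''$, the set $\mathcal S_p$ contains all large integers in (5.10). Hence
$$\overline{\rm dens}\,\mathcal S_p\ge\min\{1,l\log u/\log\Gamma\}.$$
Letting $\Gamma\downarrow\Gamma_p(u)$ completes the proof. □

**Theorem 5.5.** *Let $n=2l+1\ge3$. Both statements of Theorem 5.4, with the same restrictions on $l$ and $p$, hold for the iterations of Theorem 4.5 in $\mathbb R^n$ with $\vartheta=1/2$. The examples can be taken to be Douglas-Rachford iterations for a Lipschitz convex function and the indicator of a subspace.*

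*Proof.* The upper bounds are given by Theorem 4.5. For the examples, repeat the construction with $\rho_k=0$ and $r'=\tau=\beta=1$. In (5.4), take $\Phi(\bar t,t)=\bar t-t$ for $\zeta$ and $\xi$, and omit the term $\Phi(\bar q_{k-1},q_k)$. In Step 1 of Lemma 5.2, the term $-\beta q_k$ still supplies the negative quadratic term in $q_k$. All other estimates are unchanged.

Put $w^k=(\zeta_k,\xi_k,\lambda_k)$. Now (5.4) says that $Y_k=w^{k-1}-X_k$, so $X_k={\rm prox}_F(w^{k-1})$. Let $\Pi$ be the orthogonal projection onto $\{q=0\}$. Since $\lambda_k=\lambda_{k-1}-q_k$, we have
$$w^k=\tfrac12w^{k-1}+\tfrac12(2\Pi-I)(2\,{\rm prox}_F-I)w^{k-1}.$$
This is the stated Douglas-Rachford iteration, and the origin is a fixed point. □

**Remark 5.6.** By Theorem 5.4(a), $\mathcal S_p$ can be infinite for each $p>1/2$, even when $l=1$. Thus no estimate $\mathcal R_k=O(k^{-p})$ with $p>1/2$ holds for all problems, and an exceptional set of indices is unavoidable. In our examples, the distance to the limit is at least $ck^{-\eta}$. Hence the square summability of the distances stated in [7, Lemma 4.1] does not hold in general. That statement has not been used here.

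## 6. The conclusion

For the PRSM with SQP regularization and small, positivity-preserving inertia, on problems with a saddle point, each linear constraint accounts for at most a fraction $\kappa(p)$ of the $\log\log k$ scale on which the best residual exceeds $Rk^{-p}$, where $1/2<p<3/4$. The number of variables plays no role. The resulting bound is sharp if $l\ge4$ or $p\le p_4$, and the exact critical exponent for $l\ge4$ is $p_l$.

Two cases remain open. For $l\le3$, we have shown only that the critical exponent is at least $3/4$. For averaged operators in an even dimension $2l\ge10$, our results place it between $p_l$ and $p_{l-1}$.
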